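# Exact Model-Free p-Values Characterize Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davies (2016) judges a covariate by the probability that a noise covariate would give a greater reduction of the loss. For least squares and Gaussian noise this probability is a function of the losses before and after the step, whatever the data. For robust and non-linear regression only approximations are known. This paper asks whether a different noise, matched to the loss, would restore an exact formula. Under minimal conditions, such a formula forces the loss to be a function of a quadratic form and the noise to point in a Gaussian direction. Neither convexity nor smoothness is required. A non-linear link is excluded too. For norms and Gaussian noise, the distance of the loss from least squares is bounded in terms of the departure from exactness. The bounds have absolute constants and their orders are sharp.

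## 1 Introduction

In the stepwise procedure of Davies (2016) a covariate is included if it beats noise. Suppose that $\nu_0$ of $q$ covariates have been included, that $d=n-\nu_0\ge2$, and that the best remaining covariate lowers the sum of squared residuals from $ss_0$ to $ss_{01}$. The best of $q-\nu_0$ independent Gaussian covariates does better with probability

$$1-\operatorname{pbeta}\big(1-ss_{01}/ss_0,\,1/2,\,(d-1)/2\big)^{q-\nu_0},\tag{1}$$

where pbeta is the beta distribution function. This formula, due to Dümbgen, needs no model. The data $y\in\mathbb R^n$ enter only through $ss_0$ and $ss_{01}$.

Davies extends the procedure to $L_1$, $M$- and non-linear regression. He remarks that (1) has no counterpart there and proposes simulations or chi-squared approximations. His noise is always Gaussian. But the noise is chosen by the statistician, and one might hope that Laplace or Cauchy noise does for $L_1$ what Gaussian noise does for $L_2$. Which pairs of a loss and a noise have a formula like (1)?

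To make this precise let $X$ be the matrix of included covariates, of rank $\nu_0$, let $\ell$ be a loss on $\mathbb R^n$ and put
$$L(y)=\inf_\beta \ell(y-X\beta).$$
This depends only on the projection of $y$ onto the orthogonal complement $V$ of the columns of $X$. We identify $V$ with $\mathbb R^d$ and assume:

**(A)** $L$ is continuous, $L(0)=0$, $L(y)>0$ for $y\ne0$, and $L(ty)\le L(y)$ for $0\le t\le1$.

These properties pass from $\ell$ to $L$ if $\ell$ is uniformly continuous or tends to infinity at infinity.

Let $Z$ be the projection of the noise covariate onto $V$. Its law may depend on $X$ and $\ell$ but not on $y$. The only assumption is $P(Z=0)=0$. Including the noise covariate gives the loss
$$S(y)=\inf_bL(y-bZ),$$
and the $p$-value of an attained loss $s$ is $1-P(S(y)\ge s)^{q-\nu_0}$. The pair $(L,Z)$ will be called *exact* if this is a function of $L(y)$ and $s$, that is, if

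$$L(y)=L(y')\quad\Longrightarrow\quad S(y)\stackrel D=S(y').\tag{2}$$

The main result is that the only exact pair is least squares with a Gaussian direction, up to a linear change of coordinates and a relabelling of the values of the loss. Thus (1) is the only formula of its kind.

Earlier work takes the loss to be least squares. Davies and Dümbgen (2022) extend (1) to blocks of covariates and remark that only Gaussian white noise has all the required properties. Whittaker (2025) gives another proof of their formula, and Dümbgen and Davies (2018) show that orthogonal invariance of the noise suffices. For the step from a uniform direction to Gaussian components see Letac (1981). The characterization of the loss, with the noise also unknown, seems to be new.

Geometrically, (2) says that each sublevel set of $L$ subtends a constant solid angle along each higher level set. Planar problems of this type were studied by Green (1950) and Nitsche (1990). Here the dimension is arbitrary and the measure of angle is unknown. The main tool is the scatter matrix of Tyler (1987).

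Section 2.1 contains the characterization and Section 2.2 applies it to robust losses. Non-linear and logistic regression follow in Sections 2.3 and 2.4. Section 3 gives the quantitative versions. The longer calculations are in the appendix.

## 2 Exact p-values

### 2.1 Least squares regression

The Euclidean norm is denoted by $|\cdot|$ and the orthogonal projection onto $z^\perp$ by $P_z$. Let $U$ be $Z/|Z|$ multiplied by an independent random sign.

A *gauge* is a function $N$ satisfying (A) and $N(ty)=tN(y)$ for $t\ge0$. Its minimum and maximum on the unit sphere are $m$ and $M$, and its *distortion* is $\kappa=M/m$. For $y\neq0$ put

$$T(y)=\frac{\min_bN(y-bZ)}{N(y)},\qquad \delta(y)=1-E\,T(y)^2.\tag{3}$$

Thus $\delta(y)$ is the mean proportion of $N(y)^2$ removed by one noise covariate. Its infimum and supremum are $\delta_-$ and $\delta_+$.

The following is known (Tyler, 1987; Dümbgen and Tyler, 2005). Suppose that $P(Z\in W)<\dim(W)/d$ for every subspace $W$ with $0<\dim W<d$. Then there is a positive definite matrix $\Sigma$, Tyler's matrix of $Z$, such that after the change of coordinates $y\mapsto\Sigma^{-1/2}y$

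$$E\,UU^T=I/d.\tag{4}$$

**Theorem 2.1.** *Let $N$ be a gauge. Suppose that $U$ has full support on the sphere and gives no mass to any proper subspace, and let $\Sigma$ be Tyler's matrix. Then either $N(y)^2$ is a multiple of $y^T\Sigma^{-1}y$ and $\delta\equiv1/d$, or*
$$\delta_-<1/d<\delta_+.$$

*Proof.* Use the coordinates of (4), so that $E|P_Zy|^2=1-1/d$ for unit $y$. If $y$ is a unit vector with $N(y)=M$, then
$$\min_bN(y-bZ)\le N(P_Zy)\le M|P_Zy|.$$
Hence $\delta(y)\ge1/d$, and equality forces $N(P_Zy)=M|P_Zy|$ almost surely.

If instead $N(y)=m$, then for all $b$
$$N(y-bZ)\ge m|y-bZ|\ge m|P_Zy|.$$
Hence $\delta(y)\le1/d$. Equality forces the minimum over $b$ to be attained at the point $P_Zy$, so $N(P_Zy)=m|P_Zy|$ almost surely.

By continuity and full support, either identity then holds with any $z\ne0$ in place of $Z$. Every unit vector $v\ne y$ with $v^Ty>0$ is a positive multiple of $P_zy$ for $z=y-(v^Ty)v$. So if $\delta_+\le1/d$ the set of maximizers of $N$ on the sphere is open, and if $\delta_-\ge1/d$ the set of minimizers is open. Both sets are closed and non-empty, and the sphere is connected. In either case $N$ is constant on it. ∎

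In particular, for any other gauge, (1) applied to $N^2$ is not even conservative for all data, as this would imply $\delta_+\le1/d$.

**Theorem 2.2.** *Suppose (A) holds. The pair $(L,Z)$ is exact if and only if there are a positive definite $\Sigma$ and a continuous strictly increasing $G$ such that*

*(i) $L(y)=G(y^T\Sigma^{-1}y)$ for all $y$,*

*(ii) the line spanned by $Z$ has the same distribution as the line spanned by an $\mathcal N(0,\Sigma)$ vector.*

*The $p$-value is then (1), with $G^{-1}$ of the two losses in place of $ss_0$ and $ss_{01}$.*

*Proof.* Under (i) and (ii) change coordinates so that $\Sigma=I$. Then $G^{-1}(S(y))=|y|^2-(y^TU)^2$ with $U$ uniform, which gives (1).

Conversely, suppose the pair is exact. It is shown in the appendix that exactness forces homogeneity:

$$L=G_0(N)\quad\text{for a gauge }N\text{ and a continuous strictly increasing }G_0.\tag{5}$$

By (2) and homogeneity the law of $T(y)$ is the same for all $y\ne0$. For unit $y$ put $D(y,t)=P(|P_Zy|\le t)$, the mass which $U$ gives to a pair of caps around $\pm y$. As $|P_Zy|/\kappa\le T(y)\le\kappa|P_Zy|$, all unit vectors $y,y'$ satisfy
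$$D(y,t)\le P(T(y)\le\kappa t)=P(T(y')\le\kappa t)\le D(y',\kappa^2t).$$
The average of $D(\cdot,t)$ over the sphere is the uniform measure $\omega(t)$ of such a pair of caps, and $0<\omega(t)\le C_dt^{d-1}$. Averaging over $y$ or over $y'$ gives
$$\omega(t/\kappa^2)\le D(y,t)\le\omega(\kappa^2t).$$
The lower bound shows that $U$ has full support. The unit sphere of a hyperplane can be covered by $O(t^{2-d})$ caps, so by the upper bound it has mass zero.

Theorem 2.1 now applies and, since $\delta$ is constant, gives (i). In coordinates with $\Sigma=I$ we have $T(y)^2=1-(y^TU)^2$ for unit $y$. The symmetric variable $y^TU$ therefore has the same law for all unit $y$. By the Cramér–Wold theorem $U$ is uniform, which is (ii). ∎

### 2.2 M-regression

Theorem 2.2 concerns $L$ and not $\ell$, so a fortunate set of included covariates could in principle make a non-quadratic loss exact. For the usual robust losses this never happens. The scale in $M$-regression is held fixed and absorbed into $\rho$.

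**Theorem 2.3.** *None of the following losses is exact, whatever the matrix $X$ and the noise:*

*(i) the $L_1$, $L_\infty$ and quantile losses;*

*(ii) $\sum_i\rho(r_i)$ with $\rho\ge0$ symmetric, convex, Lipschitz and zero only at $0$, for example Huber's function;*

*(iii) $\sum_i\rho(r_i)$ with $\rho$ symmetric, continuous, non-decreasing on $[0,\infty)$, zero only at $0$ and eventually constant, for example Tukey's biweight;*

*(iv) the $L_p$ loss, $1<p<\infty$, unless $p\in\{2,\,4/3,\,6/5,\,8/7,\ldots\}$.*

*For each of the exceptional values of $p$ there are $n$, $X$ and a noise for which the $L_p$ loss is exact.*

*Proof.* (i) The sublevel sets of $L$ are projections of polytopes. As $d\ge2$ they are not ellipsoids.

(ii) Let $c=\lim_{u\to\infty}\rho(u)/u$. For each $\varepsilon>0$ we have $(c-\varepsilon)|u|-C_\varepsilon\le\rho(u)\le c|u|$. Hence $L(ty)/t\to c\min_\beta\|y-X\beta\|_1$ as $t\to\infty$. If $L$ were a function of a quadratic form, so would be this limit, contrary to (i).

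(iii) Fix $y\neq0$ in $V$ and let $j$ be the least number of non-zero components of any $y-X\beta$. For each set $J$ of $n-j+1$ indices, $y_J$ has positive distance from the column space of $X_J$. So for some $\varepsilon>0$ every $y-X\beta$ has at least $j$ components of modulus at least $\varepsilon$. Thus $L(ty)=j\max\rho$ for all large $t$, whereas $G$ is strictly increasing.

(iv) The dual of the norm $\min_\beta\|y-X\beta\|_p$ is $\|\cdot\|_r$ restricted to $V$, where $r=p/(p-1)$. One is Euclidean exactly when the other is. Choose non-zero $v,w\in V$ with $v_i=0\ne w_i$ for some $i$. Near $t=0$ the function $\|v+tw\|_r^r$ is a smooth function plus $c|t|^r$ with $c>0$. If the norm is Euclidean this function is smooth, so $r$ is an even integer.

Conversely, if $r=2j$ and $n>j$, then $\sum_{i=1}^n\cos^{2j}(\theta-\pi i/n)$ does not depend on $\theta$. Take $V$ to be spanned by $(\cos(\pi i/n))_i$ and $(\sin(\pi i/n))_i$. ∎

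The facts about Euclidean subspaces used in (iv) are classical, see Lyubich and Vaserstein (1993). The smallest non-quadratic example is $L_{4/3}$ regression with three observations and an intercept, since $\sum w_i^4=(\sum w_i^2)^2/2$ when $w_1+w_2+w_3=0$.

Least trimmed squares and least median of squares do not satisfy (A) and need a separate argument. They minimize respectively the sum and the largest of the $n_0$ smallest squared residuals.

**Theorem 2.4.** *Suppose that $\nu_0+2\le n_0<n$, that any $\nu_0$ rows of $X$ are linearly independent and that $Z$ has a positive density. Then neither of these two losses is exact.*

*Proof.* Here $\sqrt L=N=\min_JN_J$, where $J$ runs over the sets of $n_0$ observations and the seminorm $N_J$ is the least $L_2$ or $L_\infty$ norm of the residuals on $J$. The orthogonal complement of the kernel $W_J$ of $N_J$ consists of the vectors in $V$ supported in $J$. So the $W_J$ are distinct and all have codimension $n_0-\nu_0\ge2$.

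Suppose that $T(y)$ has the same law $F$ whenever $N(y)>0$. Fix $J$, a vector $u\in W_J$ in no other kernel, and $v\notin W_J$. Define $T_J$ by (3) with $N_J$ in place of $N$. Almost surely the line $u+\mathbb RZ$ misses all the other kernels, and then $T(u+\varepsilon v)=T_J(v)$ for small $\varepsilon>0$. Hence $T_J(v)$ has law $F$.

Now fix $y=u+\varepsilon v$ with $N(y)=N_J(y)$. Then $T(y)\le T_J(y)=T_J(v)$. Both sides have law $F$, so they are equal almost surely. Take $u'\notin W_J$ in another kernel. We may assume that $v$ was chosen outside $W_J+\mathbb Ru'$. For $Z$ near $y-u'$ the value $T(y)$ is near zero while $T_J(y)$ is bounded away from zero. This event has positive probability, a contradiction. ∎

A formula might use more of the data than $L(y)$. For $L_1$ regression with Gaussian noise it would have to use nearly all of it.

**Theorem 2.5.** *Let $\nu_0=0$, $L=\|\cdot\|_1$ and let $Z$ be standard Gaussian. On the interval $(0,\|y\|_1)$ the function $s\mapsto P(S(y)\le s)$ fails to be differentiable precisely at the signed sums $\pm y_1\pm\cdots\pm y_n$.*

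*Proof.* The event is that the line $y+\mathbb RZ$ meets $\{\|x\|_1\le s\}$. Almost every such line crosses the boundary twice. Let $F_e$, $e\in\{-1,1\}^n$, be the facets of the $L_1$ unit ball and $\omega_n$ the area of the unit sphere. The area formula for the radial projection from $y$ gives
$$P(S(y)\le s)=\sum_e|s-e^Ty|\;\frac{s^{n-1}}{\omega_n\sqrt n}\int_{F_e}|sx-y|^{-n}\,dx.$$
The coefficients of the terms $|s-e^Ty|$ are smooth and positive on the interval, so no corner cancels. ∎

If the signed sums are distinct, they give the subset sums of the $|y_i|$. From these the $|y_i|$ are recovered in increasing order: the next one is the least subset sum not yet accounted for.

### 2.3 Non-linear approximation

The vector $y$ is now approximated by $g(X\beta)$, with $g$ applied to each component. Exactness already fails at the first step.

**Theorem 2.6.** *Let $n\ge2$ and let $g$ be continuously differentiable on $\mathbb R$ with $g'>0$. Suppose that for some noise the law of $S(y)=\inf_b|y-g(bZ)|$ depends only on $|y-g(0)|$. Then $g$ is affine.*

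*Proof.* We may assume $g(0)=0$ and $g'(0)=1$. In $S(\varepsilon y)$ only values $b=O(\varepsilon)$ matter, so $S(\varepsilon y)/\varepsilon\to|P_Zy|$ as $\varepsilon\downarrow0$. As in Theorem 2.2 it follows that $U$ is uniform.

Put $h=g^{-1}$. For $y\ne0$ with components in the range of $g$, let $\eta=h(y)$ and $A=\operatorname{diag}(h'(y_i))$. Let $B$ be the open unit ball. Then $S(y)<t$ exactly when $\mathbb RZ$ meets $h(y+tB)$. As $t\to0$ this set lies between the ellipsoids $\eta+(1\pm o(1))tAB$. The projection of $AB$ onto $\eta^\perp$ has volume proportional to $\det A\,|A^{-1}\eta|/|\eta|$. Hence
$$P(S(y)<t)\sim c_nt^{n-1}\Gamma(y),\qquad \Gamma(y)=\det A\,|A^{-1}\eta|\,/\,|\eta|^n,$$
and $\Gamma$ is a function of $|y|$.

If the range of $g$ had a finite endpoint $a$, then $S$ would be arbitrarily small with positive probability at $0.9a(e_1+e_2)$. It would be bounded away from zero at $0.9\sqrt2\,ae_1$, which has the same norm. So $h$ is defined on $\mathbb R$.

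As $\Gamma(ue_1)=|h(u)|^{1-n}$, the function $h$ is odd. Comparing $ue_1+ve_2$ with $\sqrt{u^2+v^2}\,e_1$ gives
$$h(u)^2h'(v)^2+h'(u)^2h(v)^2=\big(h(u)^2+h(v)^2\big)^n\,h\big(\sqrt{u^2+v^2}\big)^{2-2n}.$$
Fix $u>0$, subtract $h(u)^2$, divide by $v^2$ and let $v\to0$. It follows that $\gamma=\lim_{v\to0}(h'(v)^2-1)/v^2$ exists and that

$$\gamma h(u)^2+h'(u)^2+(n-1)h'(u)\psi(u)=n,\qquad\psi(u)=h(u)/u.\tag{6}$$

Inserting $h'(u)=1+\gamma u^2/2+o(u^2)$ and $\psi(u)=1+\gamma u^2/6+o(u^2)$ gives $\gamma(2+2(n-1)/3)=0$, so $\gamma=0$. By (6), $h'-1$ and $\psi-1$ now have opposite signs. Since $u\psi'=h'-\psi$, the function $(\psi-1)^2$ is non-increasing on $(0,\infty)$. It tends to zero at the origin, so $h(u)=u$. ∎

### 2.4 Kullback-Leibler and logistic regression

Binary data take only finitely many values and are not covered by these theorems. For logistic regression with Gaussian noise the first step is in fact exact, because changing $y_i$ to $1-y_i$ amounts to changing the sign of $Z_i$.

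After one covariate has been included, the $p$-value is no longer determined by $n$ and the two discrepancies. Take $y=(1,\ldots,1)$ with $n\ge3$. For both $x=(1,-1,0,\ldots,0)$ and $x=(1,1,-2,0,\ldots,0)$ the least discrepancy is $n\log2$. In the first case noise reduces its infimum to zero when
$$Z_1+Z_2,\;Z_3,\ldots,Z_n$$
have a common sign. In the second case it does so when
$$2Z_1+Z_3,\;2Z_2+Z_3,\;Z_4,\ldots,Z_n$$
have a common sign. The first probability is $2^{2-n}$. The second is larger because its first two variables are positively correlated.

## 3 Approximate exactness

In this section $Z$ is standard Gaussian and $N$ is a norm. The chi-squared approximations of Davies (2016) contain a scale factor which depends on the data, and $\delta(y)$ is the analogous exact quantity. The departure from exactness will be measured by
$$\Lambda=\delta_+/\delta_-.$$
By Theorem 2.1, $\Lambda=1$ only if $\kappa=1$. This leaves open the possibility that a robust norm is nearly exact in large samples. The next two theorems exclude it.

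### 3.1 Losses far from least squares

**Theorem 3.1.** *Every norm on $\mathbb R^d$, $d\ge2$, satisfies*
$$\Lambda\ge10^{-4}\min(\kappa,d).$$
*For every $d\ge2$ and $\kappa\ge1$ there is a norm with distortion $\kappa$ and $\Lambda\le240\kappa$.*

*Proof.* Normalize so that $M=1$ and put $k=E\,N(Z)^2$, a version of Milman's Dvoretzky dimension. It is shown in the appendix that

$$\delta_+\ge\frac1{26k},\qquad\delta_-\le\frac{320}{k\min(\kappa,d)}.\tag{7}$$

This gives the lower bound.

For the example write $y=(y_1,y')$ and put
$$N^2=\max(Q_1,Q_2),\qquad Q_1=y_1^2/\kappa^2+|y'|^2/\kappa,\qquad Q_2=|y'|^2.$$
Then $M=1$ and $m=1/\kappa$. If $N(y)^2=Q_i(y)$, then $\delta(y)$ is at most the mean relative reduction of $Q_i$. For $Q_2$ this is $1/(d-1)$. In coordinates which make $Q_1$ Euclidean, $EUU^T$ is diagonal with trace one, its first entry is at most $1/d$ and the others are equal. Hence $\delta_+\le1/(d-1)$.

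To bound $\delta_-$ it suffices by symmetry to take $y=(\kappa s,r,0,\ldots,0)$ with $s,r\ge0$ and $N(y)=1$. Then $s,r\le1\le s+r$. On the event $\{Z_1\ge1,Z_2\ge1\}$ choose $b=|Z|^{-2}\le1/2$. This gives
$$Q_1(y-bZ)\le1-b/\kappa,\qquad Q_2(y-bZ)\le r^2-2br+b\le1-b.$$
The event has probability greater than $1/40$, and the conditional mean of $|Z|^2$ on it is less than $d+4$. By Jensen's inequality $\delta_-\ge1/(40\kappa(d+4))$, so $\Lambda\le240\kappa$. ∎

For an interpretation take $\nu_0=0$. Suppose that one error of size $n$ costs at most $C\ge1$ times as much as $n$ errors of size one, that is, $N(ne_1)\le C\,N((1,\ldots,1))$. Then $\kappa\ge\sqrt n/C$. For every norm which is robust in this sense, the mean reduction achieved by noise varies between data sets by a factor of order at least $\sqrt n/C$.

The theorem does not extend to arbitrary noise. For the $L_1$ norm and $Z$ a uniformly chosen coordinate vector, $1/n\le\delta\le2/n$.

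### 3.2 Losses close to least squares

**Theorem 3.2.** *If $d\ge3$ and $\Lambda\le1+\varepsilon$ with $0<\varepsilon\le1/2$, then*
$$1-1/\kappa\le10\,\varepsilon\,\big(1+2\log(1/\varepsilon)\big).$$
*For each such $\varepsilon$ and all large $d$ there is a norm with*

$$\Lambda\le1+\varepsilon,\qquad\log\kappa\ge(\varepsilon/4)\log(1/\varepsilon).\tag{8}$$

*Proof.* Put $a=1-1/d$ and $\varepsilon'=\varepsilon/(d-1)$. Since $\delta_-\le1/d\le\delta_+$, we have $a(1-\varepsilon')\le1-\delta\le a(1+\varepsilon')$. In particular

$$E\,N(P_Zy)^2\ge a(1-\varepsilon')N(y)^2.\tag{9}$$

The dual norm $N^*$ also satisfies (9). Indeed $EP_Z=aI$, so with $b$ minimizing $N(y-bZ)$,
$$a\,y^Tw=E\,(y-bZ)^TP_Zw\le\big(a(1+\varepsilon')\big)^{1/2}N(y)\,\big(E\,N^*(P_Zw)^2\big)^{1/2},$$
and it remains to maximize over $N(y)=1$.

Define a Markov kernel on the unit sphere by
$$Kf(y)=a^{-1}E\big[\,|P_Zy|^2f(P_Zy/|P_Zy|)\big].$$
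It commutes with orthogonal maps and so preserves the uniform distribution. Let $Y$ be one step from $y$ and put $\zeta=(y^TU)^2$. Then
$$E\big[1-(y^TY)^2\big]=a^{-1}E\,\zeta(1-\zeta)=1/(d+2).$$
Given a second unit vector $y'$, let $\Pi$ be the projection onto a plane containing $y$ and $y'$. Let $R$ rotate this plane so that $Ry=y'$ and fix its orthogonal complement. Then $RY$ is one step from $y'$ and $|RY-Y|=|y-y'|\,|\Pi Y|$. Moreover
$$E|\Pi Y|^2=1-\frac{d-2}{(d-1)(d+2)}\le1-\frac1{5(d-1)}.$$
Thus $K$ multiplies Lipschitz constants by at most $e^{-1/(10(d-1))}$.

On the sphere the functions $f=N^2/M^2$ and $f^*=m^2(N^*)^2$ have maximum one and Lipschitz constant at most two. By (9), $K^jf\ge(1-j\varepsilon')f$. Evaluating at a maximizer of $f$ gives
$$1-j\varepsilon'\le\bar f+4e^{-j/(10(d-1))},$$
where $\bar f$ is the uniform mean. The choice $j=(d-1)\lceil10\log(1/\varepsilon)\rceil$ yields $1-\bar f\le5\varepsilon(1+2\log(1/\varepsilon))$. The same holds for $f^*$.

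The first claim now follows by averaging the inequality $f+f^*\le1+1/\kappa$. This is Milman's distance lemma (see Artstein-Avidan et al., 2015), and its proof is short. For unit $u$ write $f(u)=\cos^2\alpha$ and $f^*(u)=\cos^2\beta$ with $\alpha,\beta\in[0,\pi/2)$. Choose $v,w$ with $N(v)=N^*(w)=1$, $w^Tu=N(u)$ and $v^Tu=N^*(u)$. As $|w|\le M$ and $|v|\le1/m$,
$$1\ge v^Tw\ge\kappa\cos(\alpha+\beta).$$
Hence $f(u)+f^*(u)-1=\cos(\alpha+\beta)\cos(\alpha-\beta)\le1/\kappa$.

The norm in (8) is constructed in the appendix. ∎

All the results concern one noise covariate at a time, compared by its reduction of the loss. Blocks of noise covariates are not treated, nor is a scale computed from $y$ and then frozen. Nor is a different comparison excluded. For a differentiable loss, a non-zero gradient at the fitted residuals is a fixed vector in $V$, and its squared cosine with Gaussian $Z$ has the beta law of (1). That, however, ranks covariates by their score and not by the loss they attain.

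## 4 Appendix

**Proof of (5).** For $s>0$ the set $K_s=\{L<s\}$ is open and star-shaped. By (A), $\inf_{|y|\ge r}L=\min_{|y|=r}L>0$ for $r>0$, so $K_s$ shrinks to the origin as $s\to0$. Put
$$\Phi_s(y)=P(S(y)<s)=P(y\in K_s+\mathbb RU).$$
This is non-increasing along rays. If $L(y)\le L(y')$, then $L(y)=L(ty')$ for some $t\in[0,1]$, and (2) gives $\Phi_s(y)=\Phi_s(ty')\ge\Phi_s(y')$.

For small $s$ let $a_s(u)$ be the $(d-1)$-dimensional volume of $P_uK_s$, and put $A_s=E\,a_s(U)\in(0,\infty)$. We have shown that $\Phi_s/A_s=\phi_s(L)$ with $\phi_s$ non-increasing on the range $I$ of $L$.

Let $\mu_s$ be the law of $U$ reweighted by $a_s/A_s$. For continuous $f$ with compact support, Fubini's theorem and uniform continuity give, as $s\to0$,
$$\int f\,\phi_s(L)\,dy=\frac1{A_s}E\int_{P_UK_s}\int_{\mathbb R} f(w+tU)\,dt\,dw=\iint f(tu)\,dt\,\mu_s(du)+o(1).$$
The first equality also shows that the integral of $\phi_s(L)$ over the centred ball $B_r$ of radius $r$ is at most $2r$. Given $l\in I\setminus\{0\}$ choose $r$ with $B_r\subset K_l$. Then $\phi_s(l)\le2r/\operatorname{vol}(B_r)$, uniformly in $s$.

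By Helly's theorem there is a sequence $s\to0$ along which $\phi_s$ converges pointwise on $I\setminus\{0\}$ to a finite non-increasing $\phi$, and $\mu_s$ converges weakly to a probability measure $\mu$. Put $H=\phi(L)$. If the support of $f$ avoids the origin, dominated convergence gives
$$\int fH\,dy=\iint f(tu)\,dt\,\mu(du).$$
So $H$ is not almost everywhere zero. Replacing $f$ by $f(\cdot/\lambda)$ shows that, for each $\lambda>0$,

$$H(\lambda y)=\lambda^{1-d}H(y)\tag{10}$$

for almost all $y$.

Choose $y_0$ with $H(y_0)>0$ for which (10) holds for all positive rational $\lambda$. By monotonicity along the ray it holds at $y_0$ for all $\lambda>0$. The function $G_0(\lambda)=L(\lambda y_0)$ is continuous and non-decreasing, and $\phi(G_0(\lambda))=\lambda^{1-d}H(y_0)$. Therefore $G_0$ is strictly increasing and $\phi$ is continuous and positive on $(0,G_0(\infty))$. It tends to zero at the right end of this interval, and so vanishes on any remaining part of $I$.

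It follows that $H$ is continuous away from the origin, so (10) holds everywhere. As $H$ is positive near the origin it is positive everywhere. Thus $L<G_0(\infty)$, and
$$N=G_0^{-1}(L)=\big(H/H(y_0)\big)^{-1/(d-1)}$$
is a gauge. ∎

**Proof of (7).** The proof iterates the noise step, as in the random pursuit algorithm of Stich et al. (2013). Let $Z_1,Z_2,\ldots$ now denote independent copies of $Z$. Put $Y_0=y$ and $Y_i=Y_{i-1}-b_iZ_i$, where $b_i$ is a function of $Z_1,\ldots,Z_i$. Conditioning on the past gives
$$E\,N(Y_j)^2\ge(1-\delta_+)^jN(y)^2.$$
If each $b_i$ minimizes $N(Y_i)$, it also gives
$$E\,N(Y_j)^2\le(1-\delta_-)^jN(y)^2.$$

*The bound for $\delta_+$.* Take a unit vector $y$ with $N(y)=M=1$. A norming functional of $y$ has Euclidean length at most one and so equals $y$. Hence $|y^Tz|\le N(z)\le|z|$ and $1\le k\le d$.

Let $\xi_i=y^TZ_i$ and $b_i=\xi_i/j$. Then
$$Y_j=\Big(1-\frac1j\sum_{i=1}^j\xi_i^2\Big)y-\frac1j\sum_{i=1}^j\xi_iP_yZ_i.$$
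The $\xi_i$ are independent of the $P_yZ_i$, and $E\,N(P_yZ)^2\le k$ by Jensen's inequality. Minkowski's inequality gives
$$E\,N(Y_j)^2\le(\sqrt2+\sqrt k)^2/j\le6k/j.$$
For $j=\lceil12k\rceil\le13k$ this yields $1-j\delta_+\le1/2$, the first inequality.

*The bound for $\delta_-$.* If $k<32$ it follows from $\delta_-\le1/d$. Otherwise put $j=\lfloor k/16\rfloor\ge k/32$, let $\mathbf Z$ be the matrix with columns $Z_1,\ldots,Z_j$, and put $\Theta=\min_{|b|=1}N(\mathbf Zb)$.

The inequality of Gordon (1985) states that $E\Theta\ge E\,N(Z)-\sqrt j$ for any norm $N\le|\cdot|$. The Gaussian Poincaré inequality gives $E\,N(Z)\ge\sqrt{k-1}$, so $E\Theta\ge0.73\sqrt k$. As $\Theta$ is a 1-Lipschitz function of $\mathbf Z$, Gaussian concentration gives
$$P(\Theta<\sqrt k/4)\le e^{-k/9}.$$

Start from a unit vector $y$ with $N(y)=m=1/\kappa$ and use the minimizing $b_i$. Write $Y_j=y-\mathbf Zb$ and $\Delta=1-N(Y_j)^2/m^2$. Since $N(Y_j)\le m$ we have $N(\mathbf Zb)\le2m$, and so $|b|\le2m/\Theta$. Since $N(Y_j)\ge m|Y_j|\ge m\,y^TY_j$,
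$$\Delta\le2|b|\,|\mathbf Z^Ty|\le4m|\mathbf Z^Ty|/\Theta.$$
Also $\Delta\le1-|Y_j|^2$, which is at most the squared length of the projection of $y$ onto the columns of $\mathbf Z$. This beta variable has second moment $j(j+2)/(d(d+2))\le3j^2/d^2$.

Use the first bound when $\Theta\ge\sqrt k/4$, and the second with the Cauchy–Schwarz inequality otherwise. Then
$$E\Delta\le16m\sqrt{j/k}+\sqrt3\,(j/d)\,e^{-k/18}\le\frac4\kappa+\frac1d.$$
On the other hand $j\delta_-\le j/d\le1$, so
$$E\Delta\ge1-(1-\delta_-)^j\ge j\delta_-/2\ge k\delta_-/64.$$
The second inequality follows. ∎

**Proof of (8).** Put $\tau=\varepsilon/2\le1/4$ and
$$N(y)^2=|y|^{2-2\tau}\big(y_1^2+\tau|y|^2\big)^\tau.$$
The distortion is $(1+1/\tau)^{\tau/2}$, which satisfies the stated bound. If $\theta$ is the angle between $y$ and $e_1$, then $N=|y|e^{u(\theta)}$ with $u=(\tau/2)\log(\cos^2\theta+\tau)$. Differentiation gives
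$$u'^2\le\tau/4,\qquad-\tau\le u'\cot\theta\le0,\qquad u''\ge-\tau-1/2.$$

At a unit vector $y$ the gradient and Hessian of $N^2/2$ are $N^2v$ and $N^2A$, where in an orthonormal polar frame
$$v=(1,u',0,\ldots,0)^T,\qquad A=\begin{pmatrix}1&u'\\u'&1+2u'^2+u''\end{pmatrix}\oplus(1+u'\cot\theta)I_{d-2}.$$
The first block has determinant at least $1/4$, so $N$ is a norm and the eigenvalues of the Hessian lie between positive constants. As $N^2$ is a fixed smooth function of $y_1$ and $|y|^2$, the Hessian is Lipschitz near the sphere. All constants here depend only on $\tau$.

The optimal step along $U$ is therefore $O(|v^TU|)$, and Taylor's theorem gives
$$1-T(y)^2=\frac{(v^TU)^2}{U^TAU}+O(|v^TU|^3).$$
In the same frame $U^TAU=1+u'\cot\theta+O(U_1^2+U_2^2)$. Taking expectations,
$$d\,\delta(y)=\frac{1+u'^2}{1+u'\cot\theta}+O(d^{-1/2})$$
uniformly in $y$. The main term lies between $1$ and $(1+\tau/4)/(1-\tau)<1+2\tau$. Hence $\Lambda\le1+\varepsilon$ for large $d$. ∎
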